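# Optimal Row Truncation for Streaming Sparse Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The streaming sparse PCA algorithm of Yang & Xu (2015) alternates a power step with a step that keeps the rows of largest Euclidean norm. Its spectral-norm guarantee for $k$ components requires $\lambda_k>(k+1)\lambda_{k+1}$, and the factor $k$ comes from the truncation. We determine how far this step can be improved. The best spectral-norm approximation of a matrix by one with $\gamma$ nonzero rows can be found within a factor $2$ in polynomial time, and every smaller constant factor is NP-hard. The previous hardness factor was $2/\sqrt3$.

Consequently, near the true subspace, the constant $k+1$ in the one-step error bound can be replaced by $3$. Among deterministic polynomial-time operators that see only the result of the power step and keep at most as many rows as the sparsity level, $3$ is optimal unless P = NP. Without the time limit, the optimal constant is $2$. From a warm start, the new operator gives a streaming algorithm with $O(pk)$ memory in dimension $p$, whose block size is linear rather than quadratic in $k$.

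## 1. Introduction

Principal component analysis of high-dimensional data is limited both by the number of samples and by the memory needed for a covariance matrix. The truncated power method (Yuan & Zhang, 2013) uses sparsity to reduce the former, and the block stochastic power method (Mitliagkas et al., 2013) reduces the latter. Yang & Xu (2015) combined the two to estimate a $k$-dimensional subspace supported on $s$ of $p$ coordinates. Later, Kumar & Sarkar (2024) removed the warm start for one component under a condition on the effective rank.

Yang & Xu measure error by the largest principal angle. Near the solution, and with large blocks, Lemma A-5 of their supplement shows that one iteration multiplies the error by at most about $(k+1)\lambda_{k+1}/\lambda_k$. Their block size carries a factor $k^2$. Both factors arise because keeping the longest rows is optimal in the Frobenius norm, whereas the loss is a spectral norm. This raises a question: *how well can a matrix be row-truncated in the spectral norm?*

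We prove four results.

1. An exchange algorithm is within a factor $2$ of the best truncation, and uses no extra rows (Theorem 1). Every smaller constant is NP-hard (Theorem 3).
2. For deterministic operators that see only the power step and keep at most $s$ rows, the best replacement for $k+1$ in the local one-step bound is $2$. In polynomial time it is $3$, unless P = NP (Proposition 1 and Theorem 4).
3. Given a warm start and $\lambda_k>3\lambda_{k+1}$, the new operator gives a streaming algorithm with block size linear in $k$ (Theorem 2).
4. The operator does have to change. From a start at a fixed angle, truncation by row norms can lose a component at an eigenvalue ratio of order $\sqrt k$ (Proposition 2).

Choosing the rows to discard is the problem of selecting a submatrix of given size and minimum spectral norm. Çivril & Magdon-Ismail (2009) proved it NP-hard and gave the inapproximability factor $2/\sqrt3$, which Ipsen & Saibaba (2025) derive in detail. Selection theorems of Kashin–Tzafriri type (Tropp, 2009; Youssef, 2014) bound the selected submatrix through norms of the whole matrix rather than through the optimum. We know of no earlier constant-factor approximation algorithm.

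In sparse PCA, Cai et al. (2015) select a support in the spectral norm by exhaustive search. For vectors, sharp constants and optimal thresholding operators were studied by Shen & Li (2018) and Liu & Barber (2020). Spielman & Zhang (2022) proved hardness for the related signing problem of Weaver.

Our algorithm combines the upper barrier of Batson et al. (2012) with determinant-based local search, as used in experimental design (Madan et al., 2019). The constant $4=2^2$ also appears in the existence theorem of Marcus et al. (2015) for independent random vectors. Our reduction starts from the partition systems of Feige (1998) and replaces each set by a generic orthonormal basis. When there is no good packing of sets, the moments of every large selection of rows are essentially at least those of the Marchenko–Pastur law, whose upper edge is $4$.

**Notation.** We write $\|\cdot\|$ for the spectral or Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. For a matrix $Y$ with rows $y_i^\top$, the number of nonzero rows is $\|Y\|_{2,0}$. The matrix $Y_F$ is obtained by setting the rows outside $F$ to zero. The orthogonal projector onto the column span of $Y$ is $P_Y$.

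## 2. Problem Setting

The samples $x_1,x_2,\dots$ are independent draws from the spike model $\mathcal N(0,\Sigma)$, where $\Sigma=AA^\top+\sigma^2I_p$, $A\in\mathbb R^{p\times d}$ and $\sigma\ge0$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_p$, with $\lambda_k>\lambda_{k+1}$. The matrix $U$ of the leading $k$ eigenvectors satisfies $\|U\|_{2,0}\le s$.

For $M\in\mathbb R^{p\times k}$, define
$$\operatorname{err}(M)=\|(I-P_M)U\|.$$
This is the sine of the largest principal angle. It equals $1$ if $M$ is rank deficient.

A *truncation operator* $\mathcal T$ is a deterministic map that sends $(Y,\gamma)$ to $Y_F$ for some $F$ with $|F|\le\gamma$. Here $Y\in\mathbb R^{p\times k}$, $k\le p$ and $\gamma<p$. Running times refer to rational inputs. Let
$$\operatorname{opt}_\gamma(Y)=\min_{\|X\|_{2,0}\le\gamma}\|Y-X\|=\min_{|J|=p-\gamma}\|Y_J\|.$$
The operator is *$\alpha$-approximate* if $\|Y-\mathcal T(Y,\gamma)\|\le\alpha\operatorname{opt}_\gamma(Y)$ for all inputs. Truncation by row norms minimizes the Frobenius error, so it is $\sqrt k$-approximate.

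The following property is a weak form of the one-step guarantee of Yang & Xu. It concerns only exact power steps, sparse iterates near the solution, and models with $d=k$.

**Definition 1.** *Let $0<\rho<1$. An operator $\mathcal T$ is $(\rho,\mu)$-contractive if there is a constant $\theta_0>0$ such that*
$$\operatorname{err}(\mathcal T(\Sigma Q,s))\le\mu\operatorname{err}(Q)$$
*for all $p,s,k$, every spike model with $d=k$ and $\lambda_{k+1}\le\rho\lambda_k$, and every $Q\in\mathbb R^{p\times k}$ with orthonormal columns, $\|Q\|_{2,0}\le s$ and $\operatorname{err}(Q)\le\theta_0$.*

## 3. Algorithm

Algorithm 1 maintains a set $J$ of discarded rows and a barrier $u>\|Y_J\|^2$. A row receives a high score if it points in a direction where the discarded rows are already close to the barrier.

**Algorithm 1 (Spectral truncation).** Input: $Y$ and $\gamma$.

1. Set $m=p-\gamma$ and $J=\emptyset$. Let $u$ be $1/k$ times the sum of the $m$ smallest squared row norms. If $u=0$, discard those rows and stop.
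2. While $|J|<m$, compute $a_i=y_i^\top(uI-Y_J^\top Y_J)^{-1}y_i$ for all $i$, and make the first available move:
   - remove from $J$ an index $i$ with $a_i>1$;
   - add to $J$ an index $j\notin J$ with $a_j\le\frac12-\frac1{8m}$;
   - multiply $u$ by $1+\frac1{4m}$.
3. Return $Y-Y_J$.

In a stream, the sampling noise on all $p$ rows has a large spectral norm. We therefore screen the rows before applying Algorithm 1.

**Algorithm 2 (Streaming sparse PCA with spectral truncation).** Input: an orthonormal $Q_0$, and $B,T,s,\gamma,\eta$. Set $\gamma'=\min\{p,\gamma+\lceil sk/\eta^2\rceil\}$. For $\tau=0,\dots,T-1$:

1. Accumulate $Y=B^{-1}\sum_t x_t(x_t^\top Q_\tau)$ over the next $B$ samples.
2. Keep the $\gamma'$ rows of largest norm, and reduce these to $\gamma$ rows by Algorithm 1.
3. Orthonormalize the resulting $p\times k$ matrix to obtain $Q_{\tau+1}$.

## 4. Performance Guarantees

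**Theorem 1.** *Algorithm 1 is $2$-approximate. It makes $O(p^2)$ moves, each costing $O(pk^2)$ arithmetic operations, and stores $O(pk)$ numbers. It runs in polynomial time on rational inputs.*

The approximation factor controls the progress of an exact power step.

**Proposition 1.** *Let $\mathcal T$ be $\alpha$-approximate and let $\gamma\ge s$. If $Q$ is orthonormal and $\theta=\operatorname{err}(Q)<1$, then*
$$\operatorname{err}(\mathcal T(\Sigma Q,\gamma))\le\frac{(1+\alpha)\lambda_{k+1}}{\lambda_k\sqrt{1-\theta^2}}\,\theta .$$
*In particular, Algorithm 1 is $(\rho,\mu)$-contractive for every $\mu>3\rho$, and exhaustive search is $(\rho,\mu)$-contractive for every $\mu>2\rho$.*

**Theorem 2.** *Let $\gamma\ge s$, $0<\eta<1$ and $0<\epsilon\le\theta_0<1$. Suppose that $\operatorname{err}(Q_0)\le\theta_0$ and*
$$\mu:=\frac{3\lambda_{k+1}/\lambda_k+\eta}{\sqrt{1-\theta_0^2}}<1.$$
*There is a universal constant $c$ such that, if*
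$$T\ge\frac{\log(\theta_0/\epsilon)}{\log(1/\mu)},\qquad B\ge\frac{c\lambda_1^2\,[(\gamma+sk/\eta^2)\log p+\log T]}{\eta^2\epsilon^2\lambda_k^2},$$
*then Algorithm 2 satisfies $\operatorname{err}(Q_T)\le\epsilon$ with probability at least $1-p^{-10}$. It stores $O(pk)$ numbers.*

## 5. Lower Bounds

Our main lower bound matches Theorem 1.

**Theorem 3.** *For every constant $\alpha<2$, a polynomial-time $\alpha$-approximate truncation operator exists only if P = NP. This holds even for matrices whose rows are unit vectors.*

An operator might contract the error without approximating $\operatorname{opt}_\gamma$ well. The next theorem shows that the constants in Proposition 1 are nevertheless optimal.

**Theorem 4.** *Let $0<\rho<1$.*

1. *If $\mu<\min\{1,2\rho\}$, no truncation operator is $(\rho,\mu)$-contractive.*
2. *If $\mu<\min\{1,3\rho\}$, no polynomial-time truncation operator is $(\rho,\mu)$-contractive, unless P = NP.*

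Thus a contraction factor below one is attainable exactly when $1/\rho>2$. Assuming P ≠ NP, it is attainable in polynomial time exactly when $1/\rho>3$.

**Remark.** Theorem 4 concerns one-step guarantees with $\gamma=s$. It does not rule out convergence over several steps at smaller ratios, or other kinds of algorithm. We also do not claim that the block size in Theorem 2 is optimal.

For truncation by row norms, Proposition 1 replaces $k+1$ by $1+\sqrt k$. The following example shows that the order $\sqrt k$ is needed even for convergence.

**Proposition 2.** *Let $k\ge9$, $0<\phi\le\pi/4$ and $1<1/\rho<\frac12\sqrt{k-1}\tan\phi$. Set $p=4k-3$ and $s=\gamma=3k-2$. There are a spike model with $d=2k$, $\sigma=0$ and $\lambda_{k+1}=\rho\lambda_k$, and an orthonormal $Q_0$ with $\|Q_0\|_{2,0}\le s$ and $\operatorname{err}(Q_0)=\sin\phi$, with the following property. For every fixed $T\ge1$, the algorithm of Yang & Xu has $\operatorname{err}(Q_T)=1$ with probability tending to one as $B\to\infty$.*

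## 6. Preliminaries

A Label Cover instance is a simple bipartite graph $(\mathcal V,\mathcal W,\mathcal E)$ with a map $\pi_e:[r_1]\to[r_2]$ on each edge. A labeling satisfies $e=(v,w)$ if $\pi_e$ sends the label of $v$ to the label of $w$.

**Theorem A-1.** *(Arora et al., 1998; Raz, 1998; regular form from Feige, 1998) For every $\zeta>0$ there are constants $q_1,q_2,r_1,r_2\ge2$ with the following property. Among instances with all left degrees $q_1$ and all right degrees $q_2$, it is NP-hard to distinguish those where some labeling satisfies every edge from those where no labeling satisfies more than a fraction $\zeta$.*

**Theorem A-2.** *(Theorem 5.17, Meckes, 2019) Let $W_1,\dots,W_L$ be independent and Haar distributed on $SO(D)$. If $f(W_1,\dots,W_L)$ is $\Lambda$-Lipschitz for the metric $(\sum_l\|W_l-W_l'\|_F^2)^{1/2}$, then for $t>0$,*
$$\mathbb P[f\le\mathbb Ef-t]\le\exp\left(-\frac{(D-2)t^2}{24\Lambda^2}\right).$$

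**Theorem A-3.** *(Davidson & Szarek, 2001) If $\Gamma\in\mathbb R^{h\times D}$ has independent $\mathcal N(0,1/D)$ entries, then $\mathbb P[\|\Gamma\|>1+\sqrt{h/D}+t]\le e^{-Dt^2/2}$ for $t>0$.*

Let $\operatorname{Cat}_\ell$ be the $\ell$-th Catalan number, so that $\operatorname{Cat}_\ell^{1/\ell}\to4$. The next lemma uses Sidorenko's inequality for trees (Sidorenko, 1993), whose standard entropy proof we include.

**Lemma A-1.** *Let $\Gamma\in\mathbb R^{M\times K}$ have independent centered Gaussian entries whose variances $v_{ij}$ sum to one in each row. If $M\ge\beta K$ with $0<\beta\le1$, then*
$$\mathbb E\operatorname{tr}(\Gamma^\top\Gamma)^\ell\ge\operatorname{Cat}_\ell\,\beta^\ell K.$$

*Proof.* Expand the trace and apply Wick's formula to the $2\ell$ Gaussian factors. Every pairing contributes a nonnegative amount. Each of the $\operatorname{Cat}_\ell$ noncrossing pairings folds the cycle of length $2\ell$ into a tree with $\ell$ edges. Say this tree has $a\le\ell$ row vertices and $\ell+1-a$ column vertices. Its contribution is $\sum_\varphi\prod_e v_{\varphi(e)}$, where $\varphi$ ranges over all assignments of row and column indices to the vertices.

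The matrix $\nu=v/M$ is a probability distribution. For a vertex $z$ of the tree, let $\nu_z$ be the row or column marginal of $\nu$, according to the type of $z$. The weights
$$\prod_e\nu(\varphi(e))\prod_z\nu_z(\varphi(z))^{1-\deg z}$$
define a Markov chain on the tree in which $\varphi(z)$ has law $\nu_z$. The entropies of the two marginals are at most $\log M$ and $\log K$. By Jensen's inequality,
$$\sum_\varphi\prod_e\nu(\varphi(e))=\mathbb E\prod_z\nu_z(\varphi(z))^{\deg z-1}\ge M^{-(\ell-a)}K^{-(a-1)}.$$
Multiplying by $M^\ell$ shows that the tree contributes at least $K(M/K)^a\ge\beta^\ell K$. □

## 7. Proofs in Section 4

### 7.1. Proof of Theorem 1

Write $G_J=Y_J^\top Y_J$. The key step compares the scores with an arbitrary competing set.

**Lemma A-2.** *Suppose that $G_J\prec uI$ and $G_O\preceq\omega I$, where $\omega\le u$. Let $a_i=y_i^\top(uI-G_J)^{-1}y_i$. Then*
$$\sum_{j\in O\setminus J}a_j\le\frac\omega u\Big(|O\setminus J|+\sum_{i\in J\setminus O}a_i\Big).$$

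*Proof.* Let $H=uI-G_{J\cap O}\succ0$, and put
$$X=H^{-1/2}G_{O\setminus J}H^{-1/2},\qquad Z=H^{-1/2}G_{J\setminus O}H^{-1/2}.$$
Then $0\preceq Z\prec I$. Since $G_{O\setminus J}\preceq\omega I-G_{J\cap O}\preceq(\omega/u)H$, we have $0\preceq X\preceq(\omega/u)I$. Also, $X$ has rank at most $|O\setminus J|$. Therefore
$$\sum_{j\in O\setminus J}a_j=\operatorname{tr}X+\operatorname{tr}[XZ(I-Z)^{-1}]\le\frac\omega u\Big(|O\setminus J|+\operatorname{tr}[Z(I-Z)^{-1}]\Big).$$
The last trace equals $\sum_{i\in J\setminus O}a_i$. □

*Proof of Theorem 1.* Let $\omega=\operatorname{opt}_\gamma(Y)^2$, attained by a discarded set $O$ of size $m$. The sum of the $m$ smallest squared row norms lies between $\omega$ and $k\omega$. Hence $\omega/k\le u\le\omega$ initially, and we may assume that $\omega>0$. Every move preserves $G_J\prec uI$, because an added row has $a_j<1$.

We first show that $u<4\omega$ throughout. Suppose that $|J|<m$, that no removal is available, and that $u\ge4\omega(1-\frac1{4m})$. Put $n=|O\setminus J|$, so that $1\le n\le m$ and $|J\setminus O|\le n-1$. Lemma A-2 gives
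$$\min_{j\in O\setminus J}a_j\le\frac\omega u\Big(2-\frac1n\Big)\le\frac12\cdot\frac{1-\frac1{2m}}{1-\frac1{4m}}\le\frac12-\frac1{8m}.$$
So an addition is available. The barrier is therefore raised only when $u<4\omega(1-\frac1{4m})$, and it stays below $4\omega$. It is raised $O(m\log(4k))$ times.

To count the other moves, consider
$$\Phi=2^{|J|}\det(I-G_J/u).$$
This potential starts at $1$ and never exceeds $2^m$. A removal multiplies it by $(1+a_i)/2>1$. An addition multiplies it by $2(1-a_j)\ge1+\frac1{4m}$. Raising $u$ does not decrease it. There are thus $O(m^2)$ additions, and no more removals than additions.

At termination, $\|Y_J\|^2<u<4\omega$. Each move requires one $k\times k$ inverse and $p$ quadratic forms. For rational input, $u$ has polynomial bit length, and the scores are computed afresh from $Y$, $J$ and $u$. □

### 7.2. Proofs of Proposition 1 and Theorem 2

**Lemma A-3.** *Let $Q$ be orthonormal with $\theta=\operatorname{err}(Q)<1$, and let $\Theta=UU^\top\Sigma Q$. Then $\|\Sigma Q-\Theta\|\le\lambda_{k+1}\theta$, and every $M\in\mathbb R^{p\times k}$ satisfies*
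$$\operatorname{err}(M)\le\frac{\|M-\Theta\|}{\lambda_k\sqrt{1-\theta^2}}.$$

*Proof.* The first claim follows from $\Sigma Q-\Theta=\Sigma(I-UU^\top)Q$. The smallest singular value of $\Theta$ is at least $\lambda_k\sqrt{1-\theta^2}$. So each unit vector in the span of $U$ equals $\Theta z$ with $\|z\|\le(\lambda_k\sqrt{1-\theta^2})^{-1}$. Its distance to the span of $M$ is at most $\|(M-\Theta)z\|$. □

*Proof of Proposition 1.* Since $\|\Theta\|_{2,0}\le\gamma$, we have $\operatorname{opt}_\gamma(\Sigma Q)\le\lambda_{k+1}\theta$. Hence $\|\mathcal T(\Sigma Q,\gamma)-\Theta\|\le(1+\alpha)\lambda_{k+1}\theta$. Apply Lemma A-3. □

*Proof of Theorem 2.* Fix an iteration and condition on $Q=Q_\tau$. Write $Y=\Sigma Q+E$. For fixed unit vectors $a,b$ and $0<t\le1$, Bernstein's inequality for products of Gaussians gives
$$\mathbb P[|a^\top Eb|>\lambda_1t]\le2e^{-c'Bt^2}.$$
Let $h=\min\{p,\gamma'+s\}$. Take a union bound over all sets of $h$ rows and over $1/4$-nets of the two unit spheres. There are at most $p^h9^{h+k}$ terms. By the choice of $B$, with probability at least $1-p^{-10}/T$,
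$$\max_{|H|\le h}\|E_H\|\le\eta\epsilon\lambda_k/8.\tag{A-1}$$

Assume (A-1) and $\theta=\operatorname{err}(Q)\le\theta_0$. Let $S$ be the row support of $U$, let $C$ be the set of $\gamma'$ screened rows, and let $F\subseteq C$ be the final set. Put $\xi=\lambda_{k+1}\theta+\eta\epsilon\lambda_k/8$. Since $\Theta$ is supported on $S$,
$$\|Y_{C\cup S}-\Theta\|\le\xi,\qquad\|Y_{C\setminus S}\|\le\xi.$$
The second inequality and Theorem 1 give $\|Y_C-Y_F\|\le2\xi$.

If $\gamma'=p$, then $S\setminus C$ is empty. Otherwise, each row in $S\setminus C$ has squared norm at most
$$\frac{\|Y_{C\setminus S}\|_F^2}{|C\setminus S|}\le\frac{k\xi^2}{\gamma'-s}\le\frac{\eta^2\xi^2}s.$$
In both cases $\|Y_{S\setminus C}\|\le\eta\xi$. Using $\lambda_{k+1}<\lambda_k/3$, we obtain
$$\|Y_F-\Theta\|\le(3+\eta)\xi\le(3\lambda_{k+1}+\eta\lambda_k)\max\{\theta,\epsilon\}.$$
Lemma A-3 gives $\operatorname{err}(Y_F)\le\mu\max\{\theta,\epsilon\}<1$, so $Y_F$ has full column rank. Induction and a union bound over the iterations yield $\operatorname{err}(Q_T)\le\max\{\mu^T\theta_0,\epsilon\}\le\epsilon$. □

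## 8. Proofs in Section 5

### 8.1. Proof of Theorem 3

We first build a set system, then turn its sets into orthonormal bases, and finally bound a moment of the selected rows. Families of sets are indexed, so two members may be equal as sets.

**Lemma A-4.** *For every integer $C\ge1$ and every $\delta>0$, there are constants $b,\Delta$ for which the following problem is NP-hard. The input is a family of $b$-element subsets of a set $\Omega$ of size $nb$, with each element in at most $\Delta$ members. One must distinguish two cases.*

- *YES: some $n$ members partition $\Omega$.*
- *NO: every subfamily that covers no element more than $C$ times has at most $\delta n$ members.*

*Proof.* Apply Theorem A-1 with $\zeta=\delta/C^2$. At each right vertex, number the incident edges by $\iota(e)\in[q_2]$. Let $\Omega=\mathcal W\times[q_2]^{r_2}$. For $v\in\mathcal V$ and $a\in[r_1]$, define
$$X_{v,a}=\{(w,z):\ e=(v,w)\in\mathcal E,\ z_{\pi_e(a)}=\iota(e)\}.$$
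Each set has size $b=q_1q_2^{r_2-1}$, and $|\Omega|=|\mathcal V|b$, so $n=|\mathcal V|$. We may take $\Delta=q_2r_1$.

Suppose that a labeling $\psi$ satisfies every edge. Then $(w,z)$ lies in exactly one of the sets $X_{v,\psi(v)}$, namely the one for which $\iota(v,w)=z_{\psi(w)}$. This is the YES case.

Now consider a subfamily that covers no element more than $C$ times. For an edge $e=(v,w)$, every set $X_{v,a}$ contains $(w,(\iota(e),\dots,\iota(e)))$. So the subfamily uses at most $C$ labels at each $v$. Let $\mathcal V'$ be the set of vertices where it uses a label, and choose one such label for each.

At a right vertex $w$, the chosen labels of the neighbors have at most $C$ distinct projections. Indeed, $C+1$ distinct projections would constrain distinct coordinates of $z$, so the corresponding sets would share an element. Give $w$ its most frequent projection. This satisfies at least a fraction $|\mathcal V'|/(Cn)$ of all edges. If no labeling satisfies more than a fraction $\zeta$, the subfamily has at most $C|\mathcal V'|\le C^2\zeta n=\delta n$ members. □

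Order $\Omega$, let $N$ be an integer, and put $D=bN$. For a member $x$ of the family, identify the coordinate subspace
$$V_x=\mathbb R^{x\times[N]}\subseteq\mathbb R^{\Omega\times[N]}$$
with $\mathbb R^D$ in lexicographic order. Given $W_1,\dots,W_L\in SO(D)$ and a color $\chi(x)\in[L]$, the rows of $W_{\chi(x)}$ form an orthonormal basis of $V_x$.

For $I_x\subseteq[D]$, let $P_x$ project onto the span of the basis vectors indexed by $I_x$. Let $\widetilde P_x$ project onto a uniformly random subspace of $V_x$ of dimension $|I_x|$, independently for different members. For $o\in\Omega$, let $\Pi_o$ project onto the coordinates $\{o\}\times[N]$.

The next lemma provides fixed bases in which *every* choice of subsets behaves like a random one.

**Lemma A-5.** *Fix $b,\ell,L$ and $\kappa>0$. For all sufficiently large $N$, there are rational $W_1,\dots,W_L\in SO(D)$ such that the following hold for every family, every coloring and all subsets $I_x$. If $o\in x$, then*
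$$\operatorname{tr}(\Pi_oP_x)>N|I_x|/D-\kappa N.\tag{A-2}$$
*If distinct members among $x_1,\dots,x_\ell$ have distinct colors, then*
$$\operatorname{tr}(P_{x_1}\cdots P_{x_\ell})>\mathbb E\operatorname{tr}(\widetilde P_{x_1}\cdots\widetilde P_{x_\ell})-\kappa N.\tag{A-3}$$

*Proof.* Draw the $W_l$ independently from Haar measure. In each inequality, the first term on the right is then the expectation of the left side.

Replacing $W$ by $W'$ changes the corresponding projector by at most $2\|W-W'\|_F$ in Frobenius norm. The change in nuclear norm is therefore at most $2\sqrt D\|W-W'\|_F$. By telescoping, both left sides are $2\ell\sqrt D$-Lipschitz. For $D\ge4$, Theorem A-2 bounds the failure probability of each inequality by $\exp(-\kappa^2N^2/(192\ell^2))$.

An inequality is determined by at most $\ell$ colors, at most $\ell$ subsets of $[D]$, and the order pattern of at most $\ell b$ elements of $\Omega$. There are thus at most $c(b,\ell,L)\,2^{\ell bN}$ distinct inequalities, whatever the size of the family. For large $N$, all of them hold with positive probability.

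These finitely many inequalities are strict. Rational matrices are dense in $SO(D)$ by the Cayley transform, so a rational choice exists. □

**Proposition A-1.** *For every $0<\varepsilon<1$ there is an integer $g\ge2$ for which the following problem is NP-hard. The input is a rational matrix $Z$ with unit rows and $K$ columns. One must distinguish two cases.*

- *YES: some $K$ rows are orthonormal.*
- *NO: $\|Z_J\|>2-\varepsilon$ whenever $|J|\ge(1-1/g)K$.*

*Proof.* **Constants.** Choose $\delta=1/g<1/4$ small, and then $\ell$ large, so that
$$\operatorname{Cat}_\ell\left(\frac{1-2\delta}{(1+2\sqrt\delta)^2}\right)^\ell-1>(2-\varepsilon)^{2\ell}.\tag{A-4}$$
Take $b,\Delta$ from Lemma A-4 with this $\delta$ and $C=8g$. Set
$$L=(b\Delta)^\ell,\qquad\kappa=\min\{\delta/2,\,1/(2L)\}.$$
Finally, fix a sufficiently large $N$ and matrices as in Lemma A-5. All these choices depend only on $\varepsilon$.

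**Construction.** Each member of the family meets at most $b\Delta$ members, including itself. We can therefore color the family greedily with $L$ colors, so that distinct members within distance $\ell$ in the intersection graph get distinct colors.

Let the rows of $Z$ be the basis vectors of all the spaces $V_x$. Then $K=|\Omega|N=nD$, and $Z$ is computed in deterministic polynomial time. In the YES case of Lemma A-4, the bases belonging to a partition form $K$ orthonormal rows.

Consider the NO case. Let $|J|\ge(1-\delta)K$, and let $I_x$ index the rows that $J$ takes from member $x$. Then $Z_J^\top Z_J=\sum_xP_x$. We may assume that this matrix has norm at most $4$, since otherwise we are done.

**Few members contribute many rows.** Call $x$ heavy if $|I_x|>\delta D$. By (A-2), each heavy member containing $o$ contributes more than $\delta N/2$ to
$$\operatorname{tr}(\Pi_oZ_J^\top Z_J)\le4N.$$
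So no element lies in more than $8/\delta=C$ heavy members. By the NO condition, there are at most $\delta n$ heavy members, and they contain at most $\delta K$ rows.

Delete these rows from $J$, which cannot increase $\|Z_J\|$. From now on,
$$|J|\ge(1-2\delta)K,\qquad|I_x|\le\delta D\quad\text{for all }x.$$

**Comparison with random subspaces.** Expand $\operatorname{tr}(\sum_xP_x)^\ell$. A term vanishes unless consecutive members intersect. The same is true for any matrices supported on the spaces $V_x$. The family has at most $n\Delta$ members, so at most
$$n\Delta(b\Delta)^{\ell-1}\le LK/N$$
terms remain. In each of them, distinct members have distinct colors. Since $\kappa L\le1/2$, (A-3) gives
$$\operatorname{tr}(Z_J^\top Z_J)^\ell\ge\mathbb E\operatorname{tr}\Big(\sum_x\widetilde P_x\Big)^\ell-K/2.\tag{A-5}$$

**Comparison with Gaussian rows.** For each $x$, let $\Gamma_x$ have $|I_x|$ rows, with independent $\mathcal N(0,1/D)$ entries on $V_x$ and zeros elsewhere. Take these matrices to be independent, and realize $\widetilde P_x$ as the projector onto the row span of $\Gamma_x$. Put
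$$H_x=\Gamma_x^\top\Gamma_x,\qquad H_x'=H_x\mathbf 1\{\|\Gamma_x\|\le1+2\sqrt\delta\}.$$
Then $H_x'\preceq(1+2\sqrt\delta)^2\widetilde P_x$.

By Theorem A-3, each indicator vanishes with probability at most $e^{-\delta D/2}$, and each moment of $\|\Gamma_x\|$ is bounded independently of $D$. Also,
$$|\operatorname{tr}(H_{x_1}\cdots H_{x_\ell})|\le D\prod_i\|\Gamma_{x_i}\|^2.$$
By Cauchy–Schwarz, replacing every $H_x$ by $H_x'$ changes the expectation of this trace by at most $c_\ell De^{-\delta D/4}$. This is at most $\kappa N$ when $N$ is large.

Let $\Gamma$ be the matrix obtained by stacking the $\Gamma_x$. The map $X\mapsto\operatorname{tr}X^\ell$ is increasing on positive semidefinite matrices. Summing the errors over the nonvanishing terms, we obtain
$$\mathbb E\operatorname{tr}\Big(\sum_x\widetilde P_x\Big)^\ell\ge\frac{\mathbb E\operatorname{tr}(\Gamma^\top\Gamma)^\ell}{(1+2\sqrt\delta)^{2\ell}}-K/2.\tag{A-6}$$
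Lemma A-1 applies to $\Gamma$ with $\beta=1-2\delta$. Together with (A-4), (A-5) and (A-6), it gives
$$\|Z_J\|^{2\ell}\ge K^{-1}\operatorname{tr}(Z_J^\top Z_J)^\ell>(2-\varepsilon)^{2\ell}.\qquad\square$$

*Proof of Theorem 3.* Choose a rational $\varepsilon\in(0,1)$ with $\alpha\le2-\varepsilon$. Let $Z$ be an instance of Proposition A-1 with $p$ rows, and apply the operator with $\gamma=p-K$. It discards at least $K$ rows. Their norm is at most $2-\varepsilon$ in the YES case, and larger in the NO case. This comparison is a rational test for positive semidefiniteness, so it takes polynomial time. □

### 8.2. Proof of Theorem 4

We give the operator a matrix that equals $\Sigma Q$ for many different pairs $(\Sigma,Q)$. The pair is chosen after the operator has answered.

Let $Z_0$ have unit rows and $K$ columns. For an integer $g\ge2$ and numbers $R>1$ and $t>0$, put $m=(g-1)K$ and $k=gK+m$, and define
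$$Z=\operatorname{diag}\big(\underbrace{Z_0,\dots,Z_0}_{g},\,(R-1)I_m\big),\qquad Y=\begin{pmatrix}I_k\\tZ\end{pmatrix}.$$
Let $p$ be the number of rows of $Y$, and let $s=p-m$. We identify the lower rows of $Y$ with the rows of $Z$.

**Lemma A-6.** *Let $\mathcal T$ be $(\rho,\mu)$-contractive with $\mu<1$. Suppose that $R>1/\rho$, $h_0>0$ and $1+h_0>\mu R$. There is a rational constant $c>0$, independent of $Z_0$, such that the following holds for $t=c/p$. If $Z_0$ has $K$ orthonormal rows, then $\mathcal T(Y,s)$ discards only rows from the copies of $Z_0$. Moreover, the rows of $Z_0$ discarded from any one copy have spectral norm at most $h_0$.*

*Proof.* Let $F$ be the set of kept rows. If the conclusion fails, one of three cases occurs:

- (a) one of the first $k$ rows is discarded;
- (b) all of the first $k$ rows are kept, but a row of the last block is discarded;
- (c) all of the first $k$ rows are kept, and the set $J_1$ discarded from some copy has $h=\|Z_{J_1}\|>h_0$.

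In case (c), call that copy special. Otherwise call the first copy special and set $J_1=\emptyset$. Let $O$ consist of $K$ orthonormal rows from each of the other copies, so that $|O|=m$.

Define a matrix $E$ of the same size as $Z$ by its rows:
$$E_i=\begin{cases}Z_i,&i\in O,\\-Z_i/h,&i\in J_1,\\-Z_i/(R-1),&i\text{ in the last block},\\0,&\text{otherwise.}\end{cases}$$
It is block diagonal, and $\|E\|=1$. Put
$$V=Z-E,\qquad X=Z+(R-1)E.$$
Then $V$ vanishes on $O$, and $X$ vanishes on the last block. Moreover,
$$X-V=RE,\qquad Z-X/R=(1-1/R)V.$$
Each row of $X$ is a multiple of the corresponding row of $Z$, so $X^\top Z$ is symmetric.

The matrices $Z,V,X$ have norm $O(\sqrt p)$. Here and below, implied constants depend only on $R$. For small $c$, define
$$Q=\begin{pmatrix}(I-t^2X^\top X)^{1/2}\\tX\end{pmatrix},\qquad M=Y-Q/R,\qquad C=Q^\top M.$$
The matrix $Q$ is orthonormal. The matrix $C$ is symmetric and equals $(1-1/R)I+O(c^2)$, so it is positive definite. Set
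$$\Sigma=R^{-1}I_p+MC^{-1}M^\top.$$
This is a spike model with $d=k$, and $\Sigma Q=Q/R+M=Y$. Its leading eigenspace is the span of $M$. Both $M$ and $Q$ have at least $m$ zero rows, so both have at most $s$ nonzero rows. Finally, $\lambda_{k+1}=1/R$ and $\lambda_k=1+O(c^2)$. Hence $\lambda_{k+1}\le\rho\lambda_k$ for small $c$.

Call the column span of $\binom{I}{N}$ the graph of $N$. The sine of the largest angle between the graphs of $N$ and $N'$ is
$$\|(I+NN^\top)^{-1/2}(N'-N)(I+N'^\top N')^{-1/2}\|.$$
Since $(t\sqrt p)^3\le c^2t$, the spans of $M$ and $Q$ are the graphs of $tV+O(c^2t)$ and $tX+O(c^2t)$. Therefore
$$\operatorname{err}(Q)=t\,(R+O(c^2)).$$
For small $c$ this is at most $\theta_0$, so Definition 1 applies.

In case (a), the span of $Y_F$ is orthogonal to some coordinate vector $e_i$ with $i\le k$. That vector is within $O(c)$ of the leading eigenspace. Hence $\operatorname{err}(Y_F)\ge1-O(c)$, which contradicts contraction.

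In the other two cases, the span of $Y_F$ is the graph of $tZ_F$, and
$$\operatorname{err}(Y_F)=t\,(\|Z_F-V\|+O(c^2)).$$
On discarded rows, $Z_F-V$ equals $-V$. In case (b), one such row has norm $R>\mu R$. In case (c), $\|V_{J_1}\|=h+1>h_0+1>\mu R$. Both contradict contraction when $c$ is small enough in terms of $R,\rho,\mu,h_0$ and $\theta_0$. □

*Proof of Theorem 4.* For part 1, suppose that $\mathcal T$ is $(\rho,\mu)$-contractive. Choose $R>1/\rho$ and $0<h_0<1$ with $\mu R<1+h_0$. Apply Lemma A-6 with $Z_0=(1)$ and $g=2$. The operator must discard a row of one of the two copies. That row has norm $1>h_0$, which is a contradiction.

For part 2, suppose that $\mathcal T$ is $(\rho,\mu)$-contractive and runs in polynomial time. Choose rational $R>1/\rho$ and $\varepsilon\in(0,1)$ with $\mu R<3-\varepsilon$, and put $h_0=2-\varepsilon$. Take $g$ and an instance $Z_0$ from Proposition A-1. Form the rational matrix $Y$ and compute $\mathcal T(Y,s)$. Accept if, in some copy of $Z_0$, the discarded rows number at least $(1-1/g)K$ and have norm at most $2-\varepsilon$.

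A NO instance is never accepted. On a YES instance, Lemma A-6 places all discarded rows in the $g$ copies, and there are at least $(g-1)K$ of them. Some copy therefore contains at least $(1-1/g)K$, and their norm is at most $h_0$. So the instance is accepted, and P = NP. □

### 8.3. Proof of Proposition 2

Let $m=k-1$. Use $m$ coordinates, called weak, to support a unit vector $u_0$ with equal entries. Name the remaining coordinate vectors $e$ and $a_j,b_j,c_j$ for $1\le j\le m$. Put
$$u_j=\frac{a_j+b_j}{\sqrt2},\qquad w_j=\frac{a_j-b_j}{\sqrt2},\qquad z_j=\frac{w_j+c_j}{\sqrt2},$$
and
$$\Sigma=\sum_{j=0}^mu_ju_j^\top+\rho\Big(ee^\top+\sum_{j=1}^mz_jz_j^\top\Big).$$
Let the columns of $Q_0$ be $u_0\cos\phi+e\sin\phi$ and $u_j\cos\phi+w_j\sin\phi$ for $1\le j\le m$. Then $Q_0$ has $3m+1=s$ nonzero rows, and $\operatorname{err}(Q_0)=\sin\phi$.

The weak rows of $\Sigma Q_0$ have norm $\cos\phi/\sqrt m$. The other row norms are
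$$\rho\sin\phi,\qquad\tfrac\rho2\sin\phi,\qquad\tfrac1{\sqrt2}\big(\cos\phi\pm\tfrac\rho2\sin\phi\big).$$
These are all strictly larger, because $2/\sqrt m<\rho\tan\phi<1$ and $m\ge8$. So the first exact step discards precisely the $m$ weak rows.

The weak coordinates form a diagonal block of $\Sigma$, so those rows remain zero under exact iteration. After $\tau\ge1$ steps, the columns are proportional to
$$e\qquad\text{and}\qquad u_j\cos\phi+\tfrac12\rho^\tau(w_j+c_j)\sin\phi\quad(1\le j\le m).$$
At every step, the truncated matrix has full rank, and each of the $\gamma$ kept rows is strictly longer than each weak row.

The first $T$ iterations are therefore continuous in the $T$ block covariance matrices near $\Sigma$, and they keep the same rows throughout a neighborhood. By the law of large numbers, the stochastic algorithm discards all weak rows in each of these iterations with probability tending to one. On that event $Q_T^\top u_0=0$, so $\operatorname{err}(Q_T)=1$. □
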